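# A nearly linear time algorithm for learning monotone k-term DNF from positive examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Ohguro and Maruoka showed that k-term MDNF, the class of monotone DNF formulae with at most k terms, can be learned from uniformly distributed positive examples in time about $n^k/\varepsilon$. We give an algorithm that uses the same examples, runs in time $k^{O(\log k)}\,n\log n/\varepsilon^2$, and outputs a monotone DNF with relative error $\varepsilon$. Thus $2^{O(\sqrt{\log n})}$ terms can be learned in time polynomial in both $n$ and $1/\varepsilon$. The earlier algorithms do not achieve this even with negative examples. With another setting of its parameters, the algorithm outputs at most k terms, has one-sided error, and runs in time $4^{k+o(k)}\,n\log n/\varepsilon$. We show that the factor $4^k/\varepsilon$ is necessary for efficient statistical algorithms, and we determine within a factor $O(k)$ the number of examples that one-sided learning requires. The algorithm also tolerates malicious errors at a rate that is optimal up to a polynomial in k.

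## 1 Introduction

Learning disjunctive normal forms from random examples has been a central problem since Valiant's paper [V84]. We consider monotone formulae with at most k terms, and a learner that sees only satisfying assignments of the target, drawn uniformly. Errors are measured relative to the number of satisfying assignments, so long terms cannot be ignored.

For constant k, Ohguro and Maruoka [OM] learn this class in time $O(\frac{n^k}{\varepsilon}\log\frac n\delta)$ from $O(\frac1\varepsilon\log\frac n\delta)$ examples. Their hypothesis has at most k terms and one-sided error, that is, it accepts no negative example.

In this paper we give an algorithm with two modes (Theorem 4.8).

- In the *one-sided mode* it outputs a subset of the terms of the target, using $m=k^{O(1)}\,4^k\varepsilon^{-1}\log(n/\delta)$ examples.
- In the *two-sided mode* it outputs a monotone DNF with $O(k\log(2/\varepsilon))$ terms, using $m=k^{O(1)}\min\{2^k,\varepsilon^{-1}\}\,\varepsilon^{-1}\log(n/\delta)$ examples.

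In both modes the time is $k^{O(\log k)}\,n\,m\log(2/\delta)$. All implied constants are absolute.

The closest later results are the following. Sakai and Maruoka [SM] developed the technique of restriction into a polynomial time algorithm for $O(\log n)$ terms, so polynomial time in that range is not new. Liśkiewicz, Lutter and Reischuk [LLR] obtained one-sided learning from positive examples for non-monotone formulae and fixed k. De, Diakonikolas and Servedio [DDS] learn the distribution of satisfying assignments of any k-term DNF in time $n^{O(\log(k/\varepsilon))}$.

With labelled examples and additive error the problem is easier. There, following Bshouty and Tamon [BT], Servedio [S] learned $2^{O(\sqrt{\log n})}$ monotone terms in polynomial time for constant $\varepsilon$. The best bound we know in that setting is Feldman's $\tilde O\big(n\,(k\log(k/\varepsilon))^{O(\log(k/\varepsilon))}\big)$ [F]. Our two-sided mode removes $\varepsilon$ from the exponent, needs no negative examples, attains relative error, and outputs a monotone DNF. For example, when $k=2^{\sqrt{\log n}}$ and $\varepsilon=1/n$, the bounds of [DDS] and [F] are $n^{O(\log n)}$ and $n^{O(\sqrt{\log n})}$, while ours is $n^{O(1)}$. We do not improve the order of the exponent $\log k$. A bound polynomial in n and k is known to be impossible for statistical query algorithms [FG].

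Our algorithm uses several known ideas. Restricting the examples and measuring the bias of a variable come from [OM]. That few variables are influential is the basis of [S], and greedy covering by terms is used in [Ve]. The notion of a *stem*, a term that lacks only a few variables of a target term, appears in [ANPS], where stems are found with membership queries. The new ingredient is a way to reach a stem from positive examples by $O(\log k)$ guesses, each correct with probability $k^{-O(1)}$, whatever n and $\varepsilon$ are. It rests on Lemma 4.3, which also lets us bound the false positives of a term without seeing any negative example.

In section 5 we show that one-sided learning requires $\Omega(k2^k\varepsilon^{-1}\log n)$ examples, and that $O(k^22^k\varepsilon^{-1}\log n)$ suffice when time is not bounded. In particular, two-sided error is unavoidable for polynomial time beyond $O(\log n)$ terms. We also show that in each mode the precision our algorithm needs is optimal among efficient statistical algorithms, up to a factor $k^{O(1)}$.

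Finally, [OM] tolerates malicious errors at a rate $c_k\varepsilon$ with an unspecified $c_k$. In section 6 we show that the best possible $c_k$ is $2^{-k}$, up to a polynomial in k.

## 2 Preliminaries

Throughout, $n,k\ge2$, $0<\varepsilon,\delta<1$, and $\log$ has base 2. Arithmetic operations and random choices have unit cost.

A monotone term is identified with its set of variables, a subset of $\{1,\dots,n\}$. The symbols $\cup,\setminus,\subseteq$ and $|\cdot|$ applied to terms refer to these sets. A formula also denotes the event that a vector $v\in\{0,1\}^n$ satisfies it, and $\#X$ is the number of vectors in an event X. We write $v_Z=0$ if $v_i=0$ for all $i\in Z$, and similarly $v_A=1$. The vector $v^{i\to a}$ is v with its ith component set to a.

The target f is a disjunction of at least one and at most k monotone terms. We may assume that none of them contains another. An *implicant* is a monotone term that contains a term of f. Put

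$$\nu(X)=\frac{\#X}{\#f},\qquad D(X)=\nu(X\wedge f),\qquad e(X)=\nu(X\wedge\neg f).$$

So D is the uniform distribution on the positive examples, and $D(t)=\nu(t)$ for an implicant t. The learner is given $n,k,\varepsilon,\delta$ and an oracle POS that draws independently from D.

**Definition.** A Boolean function g is a *two-sided $\varepsilon$-approximation* of f if $D(\neg g)<\varepsilon$ and $e(g)\le\varepsilon$. It is a *one-sided $\varepsilon$-approximation* if $D(\neg g)<\varepsilon$ and $e(g)=0$.

The one-sided criterion is that of [OM].

**Fact 2.1** Let g be a monotone DNF with at most j terms, none contained in the term t. Then $\nu(t\wedge\neg g)\ge2^{-j}\nu(t)$.

Indeed, it suffices to set to 0 one variable outside t from each term of g.

**Fact 2.2** Let t be an implicant, g monotone, $Z\cap t=\emptyset$ and $i\notin t$. Put $X=t\wedge\neg g\wedge(v_Z=0)$. Then $D(X\wedge v_i=0)\ge D(X)/2$.

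This holds because X consists of positive examples and is closed under $v\mapsto v^{i\to0}$.

**Fact 2.3** (Bernstein's inequality) The frequency of an event of probability p in m independent trials differs from p by more than x with probability at most $2\exp(-mx^2/(2p+2x/3))$.

The two modes of the algorithm differ only in two parameters:

$$\text{one-sided: }\ \gamma=2^{-k},\ \rho=\varepsilon;\qquad\quad\text{two-sided: }\ \gamma=\max\{\varepsilon,2^{-k}\},\ \rho=\varepsilon/\gamma.$$

In both modes $\gamma\rho\le\varepsilon\le\rho\le\min\{1,2^k\varepsilon\}$, and at least one of $\gamma=2^{-k}$ and $\rho=1$ holds. Put

$$K=512k^5,\qquad\lambda=\gamma/K,\qquad\sigma(X)=\lambda\,(D(X)+\rho).$$

Then

$$\sigma(X)\le(D(X)+\varepsilon)/K.\tag{2-1}$$

An estimate $\hat D(X)$ is called *accurate* if $|\hat D(X)-D(X)|\le\sigma(X)$. In that case $\hat\sigma(X)=\lambda(\hat D(X)+\rho)$ lies between $(1-\lambda)\sigma(X)$ and $(1+\lambda)\sigma(X)$.

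**Lemma 2.4** The frequency of X in m examples differs from $D(X)$ by more than $\sigma(X)/2$ with probability at most $2\exp(-m\lambda^2\rho/12)$.

**Proof.** Apply Fact 2.3 with $p=D(X)$ and $x=\lambda(p+\rho)/2$, and use $2p+2x/3\le3(p+\rho)$. □

## 3 The learning algorithm

We first explain the idea. The algorithm adds one term to its hypothesis g in each round. Let $r=D(\neg g)$ be the mass not yet covered, and let T be a term of f that maximizes $D(T\wedge\neg g)$. Then $D(T\wedge\neg g)\ge r/k$. We call u a *stem* of T if $u\subseteq T$ and $|T\setminus u|\le\log(2k)$.

Procedure FIND_STEM restricts the uncovered examples by setting variables of T to 1 and other variables to 0. It has to guess these variables. Each correct guess multiplies the conditional probability of T by at least $6/5$. That probability starts at $1/k$ or more, so there can be only $O(\log k)$ correct guesses in a row. We shall show that, until a stem is found, the next guess is correct with probability $k^{-O(1)}$.

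Procedure COMPLETE then tries to supply the missing variables from a set of size $O(k^2)$. It discards the candidates that accept too many negative examples, and returns the survivor that covers the most new mass.

Both procedures use the following quantity. For a term u, a monotone function g and $i\notin u$, the *bias* of i is

$$b_{u,g}(i)=D\big(u\wedge v_i=1\wedge g(v)=0\big)-D\big(u\wedge v_i=0\wedge g(v^{i\to1})=0\big).$$

We write $b_u(i)$ when g is the constant $\mathbf 0$. Replacing D by $\hat D$ gives $\hat b_{u,g}(i)$ and $\hat b_u(i)$. For $i\in u$, let $F_{u,i}$ be the event that i is the least index in u at which v is 0. Put

$$d=\lceil4\log k\rceil,\qquad N=\big\lceil(10k^3)^d\ln(6k^2/\delta)\big\rceil,\qquad W=k\log(2k^2/\lambda)=O(k^2).$$

The algorithm is given in Figures 1–3.

```
begin
    g := 0 ;
    repeat 3k² times
        r̂ := D̂(¬g) ;
        if r̂ ≤ 3ε/4 then return g ;
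        run N copies of FIND_STEM(g, r̂), with independent random choices ;
        U := the set of all terms that they record ;
        g := g ∨ COMPLETE(g, U) ;
    fail ;
end
```
Figure 1: Algorithm LEARN

```
procedure FIND_STEM(g, r̂)
begin
    A := ∅ ; Z := ∅ ;
    repeat d times
        E := ¬g ∧ (v_A = 1) ∧ (v_Z = 0) ;
        u := { i : D̂(E ∧ v_i = 0) ≤ D̂(E)/5 } ;  record u ;
        H := { i ∈ u : D̂(E ∧ F_{u,i}) ≥ D̂(E)/(3k) } ;
        R := { i ∉ u : b̂_{u,g}(i) ≥ r̂/(3k) } ;
        toss a fair coin ;
        if heads then add a uniformly random element of H (if any) to Z
                 else add a uniformly random element of R (if any) to A ;
end
```
Figure 2: Procedure FIND_STEM

```
procedure COMPLETE(g, U)
begin
    C := ∅ ;
    foreach u in U do
        P := { i ∉ u : b̂_u(i) ≥ 4 σ̂(u) } ;
        if |P| ≤ W then add to C every u ∪ I with I ⊆ P and |I| ≤ log(2k) ;
    delete from C every s such that b̂_s(i) > 30k² σ̂(s) for some i ∉ s ;
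    if C = ∅ then fail ;
    return an s in C that maximizes D̂(s ∧ ¬g) ;
end
```
Figure 3: Procedure COMPLETE

It remains to say how the estimates are obtained. The N copies run in step, and the estimates are made in batches. A round uses one batch for $\hat r$. It uses two for each iteration of FIND_STEM, the first for the terms u of all copies and the second for their sets H and R. It uses two more for COMPLETE, the first for the sets P and the second for the members of C.

Since $|U|\le Nd$ and $|C|\le Nd(W+1)^{\log(2k)}$, the total number of estimates is at most a number $Q=k^{O(\log k)}\,n\log(2/\delta)$ that is known in advance. Each batch draws

$$m_0=\Big\lceil\frac{12}{\lambda^2\rho}\ln\frac{8Q}{\delta}\Big\rceil$$

new examples, and all its estimates are frequencies in these examples.

## 4 Correctness of the algorithm

We begin with properties of the bias. In Lemmas 4.1–4.3, g is any monotone function.

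**Lemma 4.1** Let $B_i$ be the set of vectors v that satisfy u and have $g(v)=0$, $f(v)=1$ and $f(v^{i\to0})=0$. Then $b_{u,g}(i)=\nu(B_i)$.

**Proof.** Consider the two events in the definition of the bias. The map $v\mapsto v^{i\to1}$ is a bijection from the positive examples in the second event onto those positive examples w in the first for which $f(w^{i\to0})=1$. The other positive examples in the first event form $B_i$. □

The next two lemmas say that few variables have a large bias, and that few variables of an implicant have a small one.

**Lemma 4.2** Let t be an implicant, $u\subseteq t$ and $0<\theta\le1$. At most $k\big(|t\setminus u|+\log(k/\theta)\big)$ variables $i\notin u$ satisfy $b_{u,g}(i)\ge\theta D(t)$.

**Proof.** Let i be such a variable. Every vector in $B_i$ satisfies u and some term of f that contains i. Hence f has a term $t'\ni i$ with $\nu(t'\cup u)\ge\theta\nu(t)/k$. This means $|t'\cup u|\le|t|+\log(k/\theta)$, that is, $|t'\setminus u|\le|t\setminus u|+\log(k/\theta)$. So the variables in question lie in a union of at most k sets of at most this size. □

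**Lemma 4.3** Let t be an implicant, $u\subseteq t$, $J\subseteq t\setminus u$ and $\tau\ge0$. Suppose that $b_{u,g}(i)\le\tau$ for all $i\in J$. Then

(a) $2^{|J|}\big(D(t\wedge\neg g)-\tau\big)\le D(u\wedge\neg g)$;

(b) if $g=\mathbf 0$, then $e(t\setminus J)\le2^{|J|}\tau$.

**Proof.** Let X be the set of vectors that satisfy $t\wedge\neg g$ after their components in J are set to 1. Then $\nu(X)=2^{|J|}D(t\wedge\neg g)$. Every vector in X satisfies $u\wedge\neg g$, since $u\cap J=\emptyset$ and g is monotone.

Write $J=\{i_1,i_2,\dots\}$. Given $v\in X$ with $f(v)=0$, set the components $i_1,i_2,\dots$ to 1 in turn. All the resulting vectors lie in X, and the last is positive. Let w be the first positive one, reached at step a. Then $w\in B_{i_a}$ and $v_{i_a}=0$. Given a and w, the vector v is determined by its components $i_1,\dots,i_{a-1}$. By Lemma 4.1,

$$e(X)\le\sum_{a=1}^{|J|}2^{a-1}\nu(B_{i_a})\le2^{|J|}\tau.$$

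Part (a) follows from $\nu(X)-e(X)=D(X)\le D(u\wedge\neg g)$. If $g=\mathbf 0$, then X is the set of vectors satisfying the term $t\setminus J$, which gives (b). □

As a consequence, the biases under a term reveal how many negative examples it accepts.

**Lemma 4.4** Let s be any monotone term.

(a) $b_s(i)\le e(s)$ for all $i\notin s$.

(b) If $0\le\tau\le D(s)/(2k)$ and $b_s(i)\le\tau$ for all $i\notin s$, then $e(s)\le2k\tau$.

**Proof.** The map $v\mapsto v^{i\to0}$ sends $B_i$ injectively into $s\wedge\neg f$. This gives (a).

For (b), note that $D(s)>0$, since the all-ones vector is positive. Choose a term $t'$ of f such that $t=s\cup t'$ has $D(t)\ge D(s)/k$. Apply Lemma 4.3 with $u=s$, $g=\mathbf 0$ and $J=t\setminus s$. Its first part gives $2^{|J|}\le2k$, and its second part then gives $e(s)\le2k\tau$. □

Until Theorem 4.8 we assume that all estimates are accurate. Subject to this, they may depend on the past in any way. Fix a round, and let g, r and T be as in section 3.

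By (2-1), if LEARN returns in this round then $r<\varepsilon$, and otherwise $r\ge\varepsilon/2$. Assume the latter. Then (2-1) gives

$$|\hat D(X)-D(X)|\le\frac{3r}K\le\frac r{100k^3}\qquad\text{for every event }X\text{ that implies }\neg g.\tag{4-1}$$

**Proposition 4.5** With probability at least $1-\delta/(6k^2)$, the set U contains a stem of T.

**Proof.** Call a state $(A,Z)$ of FIND_STEM *good* if $A\subseteq T$, $Z\cap T=\emptyset$, and its event E satisfies

$$D(T\mid E)\ge2^{|Z|}(6/5)^{|A|}/k.$$

The initial state is good. In a good state $2^{|Z|}\le k$. Also $|A|+|Z|<d$, because $(6/5)^d>k$.

We claim that an iteration starting in a good state either records a stem of T or, with probability at least $1/(10k^3)$, passes to a good state with one more variable.

Repeated use of Fact 2.2 gives $D(E)\ge D(E\wedge T)\ge2^{-|Z|}r/k\ge r/k^2$. So by (4-1), every event that implies E is estimated within $D(E)/(100k)$. It follows that

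$$D(v_i=0\mid E)\le\tfrac14\ \text{ for }i\in u,\qquad D(v_i=0\mid E)\ge\tfrac16\ \text{ for }i\notin u.\tag{4-2}$$

In particular $A\subseteq u$ and $Z\cap u=\emptyset$. Suppose that u is not a stem of T. There are two cases.

*Case 1: $u\not\subseteq T$.* Let i be the least element of $u\setminus T$. The event $T\wedge v_i=0$ implies $F_{u,i}$. By Fact 2.2,

$$D(F_{u,i}\mid E)\ge D(T\wedge v_i=0\mid E)\ge\tfrac12D(T\mid E)\ge\tfrac1{2k}.$$

Hence $i\in H$. Every $i'\in H$ has $D(F_{u,i'}\mid E)\ge1/(4k)$, and these events are disjoint, so $|H|\le4k$. Thus i is added to Z with probability at least $1/(8k)$. This multiplies $D(E\wedge T)$ by at least $1/2$ and, by (4-2), multiplies $D(E)$ by at most $1/4$. The new state is good.

*Case 2: $u\subseteq T$ and $|T\setminus u|>\log(2k)$.* By (4-1), $b_{u,g}(i)\ge r/(4k)$ for $i\in R$, and $b_{u,g}(i)\le r/(2k)$ for $i\notin u\cup R$. Apply Lemma 4.3(a) to T and $J=T\setminus(u\cup R)$:

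$$2^{|J|}\Big(\frac rk-\frac r{2k}\Big)\le r.$$

So $|J|\le\log(2k)$. Hence the integer $c=|R\cap T|$ is at least 1, and $|T\setminus u|\le c+\log(2k)$.

The formula g has at most $3k^2$ terms. None is contained in T, because $D(T\wedge\neg g)>0$. So $r\ge2^{-3k^2}D(T)$ by Fact 2.1. Lemma 4.2 with $\theta=2^{-3k^2}/(4k)$ now gives

$$|R|\le k\,(c+3k^2+3+3\log k)\le5k^3c.$$

Thus an element of $T\setminus u$ is added to A with probability at least $1/(10k^3)$. This leaves $D(E\wedge T)$ unchanged and, by (4-2), multiplies $D(E)$ by at most $5/6$. The new state is good, and the claim is proved.

Call a copy *alive* after j iterations if it has recorded a stem of T, or is in a good state with $|A|+|Z|=j$. Condition on everything that precedes the random choices of an iteration, including its estimates. Each alive copy then stays alive with probability at least $1/(10k^3)$, independently of the others. By induction, the number of copies alive after d iterations stochastically dominates a binomial variable with parameters N and $(10k^3)^{-d}$. It is therefore zero with probability at most $\delta/(6k^2)$. A copy alive after d iterations has recorded a stem, since no good state has $|A|+|Z|=d$. □

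**Proposition 4.6** If U contains a stem of T, then COMPLETE returns a term s with

$$D(s\wedge\neg g)>\tfrac12D(T\wedge\neg g)\ge\frac r{2k}\qquad\text{and}\qquad e(s)\le64k^3\sigma(s).$$

**Proof.** Let $u\in U$ be a stem of T, and let P be its set in Figure 3. Each $\hat b_u(i)$ is within $2\sigma(u)$ of $b_u(i)$. Hence $b_u(i)\ge\sigma(u)\ge\lambda D(T)$ for $i\in P$, and $b_u(i)\le7\sigma(u)$ for $i\notin u\cup P$. Lemma 4.2 with $\theta=\lambda$ gives $|P|\le W$. So the term $s_0=u\cup(P\cap T)$ is put into C.

Let $J=T\setminus s_0$, so that $2^{|J|}\le2k$. We have $D(u)\le\nu(u)\le2kD(T)\le2kD(s_0)$, and therefore $\sigma(u)\le2k\sigma(s_0)$. By Lemma 4.3(b),

$$e(s_0)\le14k\,\sigma(u)\le28k^2\sigma(s_0).$$

By Lemma 4.4(a), $\hat b_{s_0}(i)\le(28k^2+2)\sigma(s_0)\le30k^2\hat\sigma(s_0)$ for all $i\notin s_0$. So $s_0$ is not deleted, and some term s is returned. Since $s_0\subseteq T$, the choice of s and (4-1) give

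$$D(s\wedge\neg g)\ge D(T\wedge\neg g)-\frac r{50k^3}>\tfrac12D(T\wedge\neg g).$$

As s was not deleted, $b_s(i)\le30k^2\hat\sigma(s)+2\sigma(s)\le32k^2\sigma(s)$ for all $i\notin s$. Moreover $D(s)\ge r/(2k)\ge\varepsilon/(4k)$, so (2-1) gives

$$32k^2\sigma(s)\le160k^3D(s)/K\le D(s)/(2k).$$

The bound on $e(s)$ now follows from Lemma 4.4(b). □

**Lemma 4.7** The term s of Proposition 4.6 has the following properties.

(a) If $\gamma=2^{-k}$ and $r\ge\rho/2$, then s is a term of f that does not occur in g.

(b) In all cases $e(s)\le\varepsilon/(4k^2)$.

**Proof.** We first observe that s is an implicant whenever $\gamma=2^{-k}$ and $D(s)\ge\rho/(4k)$. Indeed, then $\sigma(s)\le5k\lambda D(s)$, so

$$e(s)\le\frac{320k^4}K\,2^{-k}D(s)<2^{-k}\nu(s).$$

By Fact 2.1 applied to f, the term s contains a term of f.

In (a) we have $D(s)\ge r/(2k)\ge\rho/(4k)$, so s contains a term t of f. If $s\ne t$, Fact 2.2 gives $D(s\wedge\neg g)\le\frac12D(t\wedge\neg g)\le\frac12D(T\wedge\neg g)$, contrary to Proposition 4.6. So $s=t$. It does not occur in g, since $D(s\wedge\neg g)>0$.

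For (b), if $D(s)\le\rho$ then $e(s)\le128k^3\lambda\rho\le\varepsilon/(4k^2)$. If $D(s)>\rho$ then $\rho<1$, so $\gamma=2^{-k}$, and the observation gives $e(s)=0$. □

**Theorem 4.8** For every target f in k-term MDNF, LEARN does the following with probability at least $1-\delta$.

(i) In the one-sided mode it outputs a one-sided $\varepsilon$-approximation whose terms are terms of f. It uses
$$m=k^{O(1)}\,\frac{4^k}\varepsilon\,\log\frac n\delta$$
positive examples.

(ii) In the two-sided mode it outputs a two-sided $\varepsilon$-approximation that is a monotone DNF with $O(k\min\{k,\log(2/\varepsilon)\})$ terms. It uses
$$m=k^{O(1)}\,\frac{\min\{2^k,1/\varepsilon\}}\varepsilon\,\log\frac n\delta$$
positive examples.

In both modes it runs in time $k^{O(\log k)}\,n\,m\log(2/\delta)$.

**Proof.** Consider an idealized run in which every inaccurate estimate is replaced by the true value. The events of a batch are fixed before its examples are drawn. By Lemma 2.4 and the choice of $m_0$, the real and idealized runs coincide except with probability $\delta/2$. By Proposition 4.5, the idealized run finds a stem in every round that looks for one, except with probability $\delta/2$. Assume that neither exception occurs.

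We count the rounds that add a term. By Lemma 4.7(a), at most k of them have $\gamma=2^{-k}$ and $r\ge\rho/2$. The others have $\varepsilon/2\le r\le\rho$. Each round multiplies r by at most $1-1/(2k)$, by Proposition 4.6. So the number of terms added is at most

$$k+1+2k\ln(2\rho/\varepsilon)\le(k+1)(1+2k\ln2)<3k^2.$$

Therefore LEARN returns a formula g, and $D(\neg g)<\varepsilon$.

In the one-sided mode $\rho=\varepsilon$, so Lemma 4.7(a) applies to every added term. In the two-sided mode, Lemma 4.7(b) gives $e(g)\le3k^2\cdot\varepsilon/(4k^2)<\varepsilon$. The stated number of terms follows from $\rho/\varepsilon\le\min\{2^k,1/\varepsilon\}$.

There are at most $3k^2(2d+3)$ batches, so the number of examples is $k^{O(1)}\log(n/\delta)/(\gamma^2\rho)$. Here $1/(\gamma^2\rho)$ equals $4^k/\varepsilon$ in the one-sided mode and $\min\{2^k,1/\varepsilon\}/\varepsilon$ in the two-sided mode.

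For one example v and one copy or candidate, all the $O(n)$ events of a batch can be evaluated in time $O(k^2n)$. In particular, the values $g(v^{i\to1})$ for all i are found by listing the zeros of v in each term of g. There are $k^{O(\log k)}\log(2/\delta)$ copies and candidates in a round, which gives the time bound. □

**Corollary 4.9** For $k=2^{O(\sqrt{\log n})}$, k-term MDNF can be learned with two-sided error from positive examples, by monotone DNF hypotheses, in time polynomial in n, $1/\varepsilon$ and $\log(1/\delta)$. The same holds for PAC learning from uniformly distributed labelled examples.

**Proof.** The first statement is Theorem 4.8(ii). For the second we use the standard reduction (see [DDS]). Draw $O((m+\log(1/\delta))/\varepsilon)$ labelled examples. Run LEARN on the first m positive ones, and output $\mathbf 0$ if there are fewer. If $\#f\ge\varepsilon2^n$, there are enough except with probability $\delta$. Otherwise $\mathbf 0$ has error below $\varepsilon$. A two-sided $\varepsilon$-approximation errs on at most $2\varepsilon2^n$ vectors. It remains to halve $\varepsilon$ and $\delta$. □

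## 5 The number of examples required

We first show that $4^k$ can be replaced by $2^k$ if time is not bounded.

**Theorem 5.1** A one-sided $\varepsilon$-approximation with at most k terms can be found with probability $1-\delta$ from $O(k^22^k\varepsilon^{-1}\log(n/\delta))$ positive examples.

**Proof.** Draw a sample $\Sigma$ of size $\lceil2k2^k\varepsilon^{-1}\ln(k(n+1)^k/\delta)\rceil$. Call a term s *certified* if, for every set Z of at most k variables outside s, some vector in $\Sigma$ satisfies $s\wedge(v_Z=0)$. A certified term is an implicant, since otherwise Z can be chosen to meet every term of f. By a union bound, all terms t of f with $D(t)\ge\varepsilon/(2k)$ are certified, except with probability $\delta$.

Run LEARN with $\gamma=1$ and $\rho=\varepsilon$. Replace COMPLETE by the rule that maximizes $\hat D(s\wedge\neg g)$ over the certified terms $s=u\cup I$ with $u\in U$ and $|I|\le\log(2k)$. This multiplies Q by at most $(n+1)^{\log(2k)}$, so the batches use $k^{O(1)}\varepsilon^{-1}\log(n/\delta)$ examples in all.

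Inequalities (2-1) and (4-1) still hold, and hence so does Proposition 4.5. Since $D(T)\ge\varepsilon/(2k)$, the term T is among the candidates. By (4-1), the chosen implicant s has $D(s\wedge\neg g)>\frac12D(T\wedge\neg g)$. As in Lemma 4.7(a), s is then a new term of f. The failure probability is at most $2\delta$, and we halve $\delta$. □

All our lower bounds use one family of targets. From now on assume $\varepsilon\le1/64$ in the lower bounds. Choose integers j and $\ell$ as follows.

- For one-sided learning, $j=k-1$ and $8\varepsilon\le2^{-\ell}<16\varepsilon$.
- For two-sided learning, $j=\min\{k-1,\lfloor\log(1/\varepsilon)\rfloor-5\}$ and $16\varepsilon2^j<2^{-\ell}\le32\varepsilon2^j$.

Then $j\ge1$ and $\ell\ge0$. Take variables $y,z_1,\dots,z_\ell$, and j disjoint blocks of $h=\lfloor(n-\ell-1)/j\rfloor$ further variables $x_i$. For a set S with one variable from each block, let

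$$f_S=y\vee\bigvee_{i\in S}z_1\cdots z_\ell\,x_i,$$

and let $D_S$ be the uniform distribution on its positive examples. For fixed S and uniformly random $S'$, the number $a=|S\cap S'|$ is binomial with parameters j and $1/h$.

Let G be the event that $y=0$ and $z_1=\dots=z_\ell=1$. The number $p=D_S(G)$ does not depend on S, and $2^{-\ell-2}\le p\le2^{-\ell}$. Let $D_0$ spread mass p uniformly over G and mass $1-p$ uniformly over $y=1$, and write $\mathbb E_0$ for its expectation. The ratio $\phi_S=D_S/D_0$ is 1 where $y=1$, and is $f_S/(1-2^{-j})$ on G. Hence

$$0\le\mathbb E_0[(\phi_S-1)(\phi_{S'}-1)]=\frac{p\,4^{-j}(2^a-1)}{(1-2^{-j})^2}\le\kappa(2^a-1),\qquad\kappa=4p\,4^{-j}.\tag{5-1}$$

For any Boolean function g, let $V(g)$ be the set of S such that g is an $\varepsilon$-approximation of $f_S$, of the kind under consideration.

**Lemma 5.2** (a) In the one-sided case, for all weights $\omega(S)\ge0$,

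$$\Big(\sum_{S\in V(g)}\omega(S)\Big)^2\le4\sum_{S,S'}\omega(S)\omega(S')\big(2^{|S\cap S'|}-1\big).$$

(b) In both cases, for fixed k and $\varepsilon$, the fraction of sets S that lie in $V(g)$ tends to 0 as $n\to\infty$, uniformly in g.

**Proof.** (a) Assume that $V(g)$ has an element S. Since $p\ge2\varepsilon$, g accepts at least half of $G\wedge f_S$, and so at least a quarter of G. Define on G

$$Y(v)=\sum_{S\in V(g)}\omega(S)\big(1-2^j\,\mathbf 1[v_S=0]\big).$$

The error is one-sided, so $Y(v)=\sum_{S\in V(g)}\omega(S)$ wherever $g(v)=1$. The mean of $Y^2$ over G is $\sum_{S,S'\in V(g)}\omega(S)\omega(S')(2^{|S\cap S'|}-1)$. The inequality follows.

(b) In the one-sided case, uniform weights in (a) bound the square of the fraction by $4((1+1/h)^j-1)$. In the two-sided case, distinct $f_S$ and $f_{S'}$ differ on at least $2^{-j}\#G\ge2^{-j}p\,\#f_S>4\varepsilon\,\#f_S$ vectors. So $V(g)$ has at most one element. □

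**Theorem 5.3** Let $\varepsilon\le1/64$ and $n\ge10^4k^3+2\log(1/\varepsilon)$. Suppose that an algorithm uses at most m positive examples and, for every target in k-term MDNF, outputs a one-sided $\varepsilon$-approximation with probability at least $1/2$. Then $m=\Omega(k2^k\varepsilon^{-1}\log n)$, whatever the form of its hypotheses.

**Proof.** We use the second moment method. The condition on n gives $h\ge(100j)^2$ and $h\ge\sqrt n$. Since $p<16\varepsilon$, it suffices to rule out $m\le j2^j\ln h/(8p)$. Assume this inequality.

Let $\Phi_S$ be the product of $\phi_S$ over m examples. By convexity, $2^a-1\le a2^j/j$ for $0\le a\le j$. For examples drawn from $D_0$, (5-1) therefore gives

$$\mathbb E_0[\Phi_S\Phi_{S'}]\le\exp\big(m\kappa(2^a-1)\big)\le h^{a/2}.$$

Put $\omega(S)=h^{-j}\Phi_S$, and let g be the output. For uniformly random S, the probability of success is $\mathbb E_0\sum_{S\in V(g)}\omega(S)$, where the expectation includes the algorithm's coins. By the Cauchy–Schwarz inequality and Lemma 5.2(a), its square is at most

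$$4\,\mathbb E\big[(2^a-1)h^{a/2}\big]\le4\big(\mathbb E\,(2\sqrt h)^a-1\big)\le4\big((1+2/\sqrt h)^j-1\big)\le4\big(\exp(1/50)-1\big)<\tfrac14.$$

This is a contradiction. □

A factor k remains between Theorems 5.1 and 5.3. We now account for the larger numbers of examples used by LEARN.

An *M-oracle* answers a query X with any number within $\sqrt{D(X)/M}+1/M$ of $D(X)$. It is a form of the VSTAT oracle of [FGRVX], and models the precision of a frequency in M examples. For $M=K^2/(\gamma^2\rho)$ its answers are accurate. So LEARN can be run on this oracle, with $O(n)$ queries for fixed k and $\delta$. The next theorem shows that in each mode this M is optimal up to a factor $k^{O(1)}$. The proof is the average correlation argument of [FGRVX].

**Theorem 5.4** Fix a mode, k, $\varepsilon\le1/64$, an integer $c\ge1$, and $M\le2^{-c-15}/(\gamma^2\rho)$. Consider any algorithm that has access only to an M-oracle and makes $O(n^c)$ queries. For some target and some M-oracle, it outputs an $\varepsilon$-approximation of the required kind with probability $o(1)$ as $n\to\infty$.

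**Proof.** In both modes the choice of j and $\ell$ gives $1/\kappa\ge2^{-13}/(\gamma^2\rho)$. Hence $1/(2M\kappa)\ge2^{c+1}$.

Say that X *exposes* S if $D_0(X)$ is not a legal answer for the target $f_S$. In that case $\Delta=|D_S(X)-D_0(X)|$ exceeds both $\sqrt{D_S(X)/M}$ and $1/M$. So $0<D_0(X)\le D_S(X)+\Delta\le2M\Delta^2$.

Suppose that X exposes a fraction $\alpha>0$ of the sets. Let $\eta_S$ be the sign of $D_S(X)-D_0(X)$, and let avg denote the average over exposed sets. By the Cauchy–Schwarz inequality and (5-1),

$$\frac{D_0(X)}{2M}\le\Big(\mathbb E_0\big[\mathbf 1_X\cdot\operatorname{avg}_S\eta_S(\phi_S-1)\big]\Big)^2\le D_0(X)\,\kappa\,\operatorname{avg}_{S,S'}2^{|S\cap S'|}.$$

Therefore

$$2^{c+1}\le\operatorname{avg}_{S,S'}2^{|S\cap S'|}\le2^c+\frac1\alpha\sum_{a>c}\binom ja\frac{2^a}{h^a}\le2^c+\frac{3^j}{\alpha h^{c+1}},$$

and $\alpha=O(n^{-c-1})$.

Let the oracle answer $D_0(X)$ whenever this is legal. Fix the algorithm's coins, and consider the run in which every answer is $D_0(X)$. Its queries expose a fraction $O(1/n)$ of the sets S. For all other S the actual run is this run. Its output is correct for a fraction $o(1)$ of the sets, by Lemma 5.2(b). Averaging over the coins proves the theorem. □

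## 6 Learning in the presence of errors

We use the malicious error model of [V85, KL]. At each call, independently with probability $\beta$, the example drawn by POS is replaced by a vector chosen by an adversary.

**Theorem 6.1** Theorem 4.8 holds, with no change to the algorithm, for every error rate

$$\beta\le\frac{2^{-k}\varepsilon}{2048k^5}\ \text{ in the one-sided mode},\qquad\beta\le\frac\varepsilon{2048k^5}\ \text{ in the two-sided mode}.$$

**Proof.** In both modes the condition says $\beta\le\lambda\rho/4$. By Fact 2.3, the fraction of replaced examples in a batch exceeds $\lambda\rho/2$ with probability at most $2\exp(-m_0\lambda^2\rho/12)$. When it does not, the replacements move the frequency of any X by at most $\lambda\rho/2\le\sigma(X)/2$.

Together with Lemma 2.4, this shows that each estimate is inaccurate with probability at most $4\exp(-m_0\lambda^2\rho/12)\le\delta/(2Q)$. Section 4 used no other property of the examples. □

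Both rates are optimal up to a factor $O(k^5)$. For two-sided error, a limit of order $\varepsilon$ is to be expected from [KL], and we use their method of making different targets produce the same distribution.

**Theorem 6.2** Fix k and $\varepsilon\le1/64$, and let n be large. No algorithm finds, with probability $1/2$ for every target, a one-sided $\varepsilon$-approximation at error rate $32\cdot2^{-k}\varepsilon$, or a two-sided one at error rate $32\varepsilon$.

**Proof.** Use the family of section 5, and let $f^*=y\vee z_1\cdots z_\ell$. The vectors of $f^*\wedge\neg f_S$ form a fraction $\beta_0\le2^{-\ell-j}$ of those of $f^*$. By the choice of j and $\ell$, $\beta_0$ is at most the stated rate $\beta$.

When the adversary has control, let it return a uniform vector of $f^*\wedge\neg f_S$ with probability $\beta_0/\beta$, and a genuine example otherwise. The examples are then uniform on $f^*$, whatever S is. So the hypothesis is independent of S. By Lemma 5.2(b), it is correct for a random S with probability $o(1)$. □
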